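# Imposing Convexity and Multiple Structural Properties in the Q-Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies versions of the Q-learning algorithm that correct the table after each update so that it has the known structure of the true Q-factors. Kunnumkal and Topaloglu (2008) proved convergence for the Euclidean projection onto vectors that are monotone along one chain of states. They left open convexity, K-convexity and the use of several properties at once. We settle these cases with one theorem. Under the usual conditions for uncorrected Q-learning, every correction that does not increase the max-norm distance to any point of a full-dimensional convex set containing the Q-factors preserves convergence. Lower envelopes are corrections of this kind. In contrast, among full-dimensional convex properties that are unaffected by adding a constant, the Euclidean projection works for every problem exactly when the property consists of bounds on pairwise differences. For monotonicity in any partial order, we also prove a finite-time bound. It matches the leading term of the sharp bound for standard Q-learning and can remain finite when most state-action pairs are never sampled.

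Keywords: Markov decision processes; Q-learning; stochastic approximation; shape constraints.

## 1 Introduction

The Q-learning algorithm of Watkins and Dayan (1992) solves a Markov decision problem from sampled transitions. It keeps one number for each state-action pair and changes one of them per sample. In queueing, replacement and inventory models, the true numbers are often known to be monotone, convex or K-convex in the state. Restoring this shape after each update allows one sample to inform many states.

Kunnumkal and Topaloglu (2008) carry out this idea for totally ordered states by using the Euclidean projection onto the increasing vectors. Their main result, Proposition 3, gives convergence with probability 1 (w.p.1) when the conditional probability of sampling each pair is eventually bounded away from zero. The proof needs the projection both to preserve order and to reduce Euclidean distances. They ask how to handle convexity and K-convexity, how to impose several properties together, and how to avoid expensive projections for multi-dimensional states. We answer these questions with a different proof, which uses neither property of the projection.

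Several convergence results are close to ours. Tsitsiklis (1994) treats the uncorrected algorithm, and we borrow his devices of separating out the noise and trapping the iterates in shrinking cubes. Kunnumkal and Topaloglu (2010) use max-norm projections onto the increasing vectors. Jiang and Powell (2015) handle partial orders in finite-horizon problems with an operator that copies the updated value to the states that conflict with it. Powell, Ruszczynski and Topaloglu (2004) and Nascimento and Powell (2009) maintain concavity by keeping slopes in order, which requires samples of slopes. Each of these structured methods is analyzed for its own operator. It is also known that least-squares fitting can destabilize dynamic programming (Gordon (1995), Tsitsiklis and Van Roy (1997)). Our negative result identifies the shape constraints for which this happens with a full lookup table.

Finite-time bounds are available for the uncorrected algorithm. Let $\lambda$ be the discount factor, $H=1/(1-\lambda)$ and $\mu_{\min}$ the smallest long-run sampling frequency. Li, Cai, Chen, Wei and Chi (2024) bound the number of samples needed for accuracy $\epsilon$, with leading term $H^4/(\mu_{\min}\epsilon^2)$ up to logarithms. They also show that the exponent four is sharp for the step sizes they study. Peng (2026) gives hitting-time bounds and controls the variance by an increasing concave function of the Q-factors; see also Chen et al. (2026). Our rate analysis uses a logarithmic form of this device. We combine it with a smooth substitute for the max norm, in the spirit of Chen, Maguluri, Shakkottai and Shanmugam (2020), and with the error-reduction inequality of isotonic regression (Robertson, Wright and Dykstra (1988)).

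Our contributions are threefold. 1) We prove convergence for a general class of corrections, with no lower bound on the sampling probabilities. This contains Proposition 3 of Kunnumkal and Topaloglu (2008) and covers partial orders, convexity, K-convexity, their combinations and incomplete projections. 2) We characterize the properties that can be imposed by the Euclidean projection. Convexity and K-convexity are not among them. 3) For the original projection algorithm, on any partial order, we prove a bound of order $H^4/(\nu\epsilon^2)$ up to logarithms. The coverage parameter $\nu$ credits each pair with samples taken at comparable pairs of nearly equal value, and it can be positive when $\mu_{\min}=0$.

Section 2 defines the algorithm and Section 3 proves its convergence. Section 4 constructs the corrections and states the characterization, which is proved in Section 7. Section 5 gives the finite-time bound.

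## 2 Description of the Algorithm

Let $\mathcal S$ be a set of $n$ states and $\mathcal U$ a finite set of actions. We write $\mathcal X=\mathcal S\times\mathcal U$ and $N=|\mathcal X|$. Action $u$ moves the system from $i$ to $j$ with probability $p_{ij}(u)$ at cost $g(i,u,j)$, and $\lambda\in[0,1)$. The vector of Q-factors $Q^*\in\mathbb R^{\mathcal X}$ is the fixed point of

$$[\Gamma Q](i,u)=\sum_{j}p_{ij}(u)\Big[g(i,u,j)+\lambda\min_{v\in\mathcal U}Q(j,v)\Big].\tag{1}$$

We use $\|\cdot\|$ for the max norm, $\|\cdot\|_2$ for the Euclidean norm, $e$ for the vector of ones and $e_x$ for a unit vector. Inequalities between vectors are componentwise.

Prior knowledge is expressed by a set $\mathcal P\subset\mathbb R^{\mathcal X}$ that contains $Q^*$. We call $Q$ a *safe correction* of $R$ if

$$\|Q-y\|\le\|R-y\|\qquad\text{for all }y\in\mathcal P.\tag{2}$$

This is the Fejér property in the max norm. It does not require $Q\in\mathcal P$, so partial corrections are allowed. Figure 1 gives the algorithm.

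> 1) Choose $Q_0\in\mathbb R^{\mathcal X}$ and start with $t=0$.
>
> 2) Choose a pair $x_t=(i_t,u_t)$ and a step size $\alpha_t(x_t)\in[0,1]$, with $\alpha_t(x)=0$ for $x\ne x_t$. Observe a successor state $s_t$ and compute
> $$R_t(x)=Q_t(x)+\alpha_t(x)\Big[g(x,s_t)+\lambda\min_vQ_t(s_t,v)-Q_t(x)\Big]\quad\text{for all }x\in\mathcal X.$$
>
> 3) Let $Q_{t+1}$ be a safe correction of $R_t$.
>
> 4) Repeat from Step 2 with $t+1$ in place of $t$.

Figure 1: The corrected Q-learning algorithm.

Let $\mathcal F_t$ denote the history up to the computation of $Q_t$, and let $\mathcal G_t$ be generated by $\mathcal F_t$, $x_t$ and $\alpha_t$. The successor satisfies $\mathbb P\{s_t=j\mid\mathcal G_t\}=p_{i_tj}(u_t)$. The rule in Step 3 may change over time and depend on the whole history.

The difficulty is that Step 3 overwrites the table and may act on the noise in a one-sided way. For example, the greatest convex minorant only lowers entries. The absolute sizes of the noise steps are generally not summable, so these downward moves could in principle produce a permanent bias.

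## 3 Convergence Analysis

We analyze the more general recursion

$$R_t(x)=Q_t(x)+\alpha_t(x)\big\{[\Gamma Q_t](x)+\omega_t(x)-Q_t(x)\big\}\qquad\text{for all }x\in\mathcal X.\tag{3}$$

In this section, $\Gamma$ is any operator, $Q^*$ is any vector and $\{\mathcal G_t\}$ is any filtration such that the following hold w.p.1. Several components may be updated at once.

(A.1) Each $\alpha_t(x)$ is nonnegative and $\mathcal G_t$-measurable, with $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.

(A.2) Each $\omega_t(x)$ is $\mathcal G_{t+1}$-measurable, with $\mathbb E\{\omega_t(x)\mid\mathcal G_t\}=0$ and $\sup_t\mathbb E\{\omega_t(x)^2\mid\mathcal G_t\}<\infty$.

(A.3) For all $t$, $\|\Gamma Q_t-Q^*\|\le\lambda\|Q_t-Q^*\|$.

(A.4) The vector $Q^*$ is a limit of interior points of $\mathcal P$.

(A.5) For all $t$, $Q_{t+1}$ is a safe correction of $R_t$.

Assumption (A.4) allows $Q^*$ to lie on the boundary of $\mathcal P$, and $\mathcal P$ need not be convex. The next lemma explains the role of interior points. Seen from such a point, a safe correction can enlarge a component of the error only up to a level strictly below the largest error.

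**Lemma 1** *Suppose that $\mathcal P$ contains $\{y:\|y-z\|\le r\}$ and that $Q$ is a safe correction of $R$. Then, for all $x\in\mathcal X$,*

$$|Q(x)-z(x)|\le\max\big\{|R(x)-z(x)|,\ \|R-z\|-r\big\}.$$

**Proof** Choose $\sigma\in\{-1,1\}$ with $\sigma[Q(x)-z(x)]\ge0$ and let $y=z-\sigma re_x\in\mathcal P$. By (2),

$$|Q(x)-z(x)|+r\le\|Q-y\|\le\|R-y\|\le\max\big\{|R(x)-z(x)|+r,\ \|R-z\|\big\}.\qquad\square$$

We apply the lemma with a center that moves with the noise.

**Proposition 2** *Under (A.1)-(A.5), $Q_t$ converges to $Q^*$ w.p.1.*

**Proof** A series of martingale differences converges w.p.1 on the event that their conditional variances are summable (Neveu (1975)). By (A.1) and (A.2), the tails

$$W_t(x)=\sum_{k\ge t}\alpha_k(x)\,\omega_k(x)$$

therefore exist and tend to zero w.p.1. Fix a sample path on which this and the assumptions hold. The remaining argument is deterministic.

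Fix $\eta>0$. By (A.4), there are $z$ and $r\in(0,\eta/2]$ such that $\|z-Q^*\|\le\eta/2$ and $\mathcal P$ contains the ball of radius $2r$ around $z$. Let $z_t=z-W_t$ and $Y_t=Q_t-z_t$. Choose $t_0$ such that $\|W_t\|\le r$ and $\alpha_t\le e$ for all $t\ge t_0$. For these $t$, the ball of radius $r$ around $z_t$ lies in $\mathcal P$, and $\|z_t-Q^*\|\le\eta$.

Since $z_{t+1}(x)-z_t(x)=\alpha_t(x)\omega_t(x)$, the noise cancels in (3), leaving

$$R_t(x)-z_{t+1}(x)=[1-\alpha_t(x)]\,Y_t(x)+\alpha_t(x)\big\{[\Gamma Q_t](x)-z_t(x)\big\}.\tag{4}$$

By (A.3), we also have

$$\|\Gamma Q_t-z_t\|\le\lambda\|Y_t\|+2\eta\qquad\text{for all }t\ge t_0.\tag{5}$$

Let $D_0=3\eta/(1-\lambda)$. We claim that

$$\text{if }D\ge D_0\text{ and }\|Y_k\|\le D\text{ for some }k\ge t_0,\text{ then }\limsup_t\|Y_t\|\le D-r.\tag{6}$$

Suppose that $t\ge k$ and $\|Y_t\|\le D$. The right side of (5) is at most $D-\eta\le D-r$. Thus, (4) gives

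$$|R_t(x)-z_{t+1}(x)|\le[1-\alpha_t(x)]\,|Y_t(x)|+\alpha_t(x)(D-r)\le D$$

for every $x$. Lemma 1 with center $z_{t+1}$ now yields

$$|Y_{t+1}(x)|\le\max\big\{[1-\alpha_t(x)]\,|Y_t(x)|+\alpha_t(x)(D-r),\ D-r\big\}.$$

In particular, $\|Y_{t+1}\|\le D$, so this inequality holds for all $t\ge k$ by induction. It implies that

$$\big[|Y_{t+1}(x)|-(D-r)\big]^+\le[1-\alpha_t(x)]\,\big[|Y_t(x)|-(D-r)\big]^+.$$

Since $\sum_t\alpha_t(x)=\infty$, these positive parts tend to zero, which proves (6).

Taking $D=\max\{D_0,\|Y_{t_0}\|\}$ in (6) shows that $D_\infty=\limsup_t\|Y_t\|$ is finite. If $D_\infty\ge D_0$, then (6) with $D=D_\infty+r/2$ gives the contradiction $D_\infty\le D_\infty-r/2$. Hence

$$\limsup_t\|Q_t-Q^*\|\le\frac{3\eta}{1-\lambda}+\eta.$$

Letting $\eta$ tend to zero completes the proof. $\square$

## 4 Verifying the Assumptions

We return to Figure 1. Assumption (A.1) is the step-size condition of Tsitsiklis (1994). It holds, for example, if each pair is sampled infinitely often and its $k$-th update uses the step size $1/k$. Assumption (A.3) is the contraction property of (1). Assumption (A.4) holds whenever $\mathcal P$ is convex, contains $Q^*$ and has an interior point.

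For (A.2), let $\omega_t(x_t)=g(x_t,s_t)+\lambda\min_vQ_t(s_t,v)-[\Gamma Q_t](x_t)$ and let the other components be zero. The conditional mean is zero, so it suffices to bound the iterates. Fix $y\in\mathcal P$ and let

$$D=\max\Big\{\|Q_0-y\|,\ \frac{\max|g|+2\|y\|}{1-\lambda}\Big\}.$$

If $\|Q_t-y\|\le D$, then the sampled target differs from $y(x_t)$ by at most $\max|g|+\lambda D+2\|y\|\le D$. Therefore $\|Q_{t+1}-y\|\le\|R_t-y\|\le D$, and the iterates are bounded.

It remains to construct safe corrections.

### 4.1 Euclidean projections

A *difference constraint* has the form $y(x)-y(x')\le c$. A *bound* has the form $y(x)\le c$ or $y(x)\ge c$. For monotone cones, the next inequality is classical (Robertson et al. (1988); see also Yang and Barber (2019)). We include a proof in the form that we need.

**Lemma 3** *Let $\mathcal P$ be defined by finitely many difference constraints and bounds. Let $y\in\mathcal P$, let $Q$ be the Euclidean projection of $R$ onto $\mathcal P$, and let $f$ be convex and differentiable. If there are no bounds, or if $f'(0)=0$, then*

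$$\sum_xf\big(Q(x)-y(x)\big)\le\sum_xf\big(R(x)-y(x)\big).\tag{7}$$

*In particular, $Q$ is a safe correction of $R$.*

**Proof** Let $h(x)=f'(Q(x)-y(x))$. If a difference constraint is active at $Q$, then $Q(x)-Q(x')=c\ge y(x)-y(x')$, so $h(x)\ge h(x')$. An active upper bound gives $h(x)\ge f'(0)=0$, and an active lower bound gives $h(x)\le0$. Thus, $h$ has a nonnegative inner product with the outer normal of each active constraint.

By the Karush-Kuhn-Tucker conditions, $R-Q$ is a nonnegative combination of these normals. Hence $\langle h,R-Q\rangle\ge0$, and (7) follows from convexity. Taking $f(s)=s^{2k}$ and letting $k\to\infty$ gives (2). $\square$

For a partial order $\preceq$ on $\mathcal X$, define

$$\mathcal M=\{y:y(x)\le y(x')\text{ whenever }x\preceq x'\}.$$

Lemma 3 applies to $\mathcal M\cap[-C,C]^{\mathcal X}$. For $C>0$, this set has an interior point, obtained by assigning strictly increasing values in $(-C,C)$ along a linear extension of $\preceq$.

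Taking one chain for each action recovers Proposition 3 of Kunnumkal and Topaloglu (2008). Their assumptions on the operator and on the noise at the sampled pair give (A.3) and (A.2). Their step sizes are square summable along the visits to each pair. They also have an infinite sum along these visits, by the lower bound on the sampling probabilities and the conditional Borel-Cantelli lemma. Thus, (A.1) holds as well.

Exact projection is unnecessary. A correction that is safe for a larger set is safe for $\mathcal P$, and a composition of safe corrections is safe. We may therefore project onto any finite sequence of subfamilies of the constraints.

For a two-dimensional grid of states, as in the two-product batch service problem of Kunnumkal and Topaloglu (2008), we can project each row and then each column onto the increasing vectors. This takes $O(N)$ time by pooling adjacent violators. Projection on a chain preserves componentwise order, so the second pass keeps the rows increasing and the result is monotone in both directions. This sequential procedure appears in Chernozhukov, Fernández-Val and Galichon (2009).

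The operator of Jiang and Powell (2015) is also safe for $\mathcal M$. It raises $R_t(x)$ to $R_t(x_t)$ when $x_t\preceq x$ and $R_t(x)<R_t(x_t)$, and it lowers entries symmetrically. For $y\in\mathcal M$ and $D=\|R_t-y\|$, a raised entry satisfies $y(x)-D\le R_t(x_t)\le y(x_t)+D\le y(x)+D$. Lowered entries are handled in the same way.

### 4.2 Lower envelopes

**Lemma 4** *Let $\mathcal P$ be nonempty and closed. Suppose that it is preserved by componentwise maxima and by adding multiples of $e$. Then $\{y\in\mathcal P:y\le R\}$ has a greatest element $Q$, and $Q$ is a safe correction of $R$.*

**Proof** Fix $y\in\mathcal P$ and let $D=\|R-y\|$. The set in question contains $y-De$ and is bounded above, so it has a componentwise supremum $Q$. Taking maxima of finitely many of its elements gives points of $\mathcal P$ arbitrarily close to $Q$. Hence $Q\in\mathcal P$. Finally, $y-De\le Q\le R\le y+De$. $\square$

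We call $Q$ the *lower envelope* of $R$. The lemma applies to every consistent system of constraints of the form

$$y(x)\le\sum_{x'}\pi(x')\,y(x')+c,\tag{8}$$

where $\pi$ is a probability vector. Monotonicity has this form. For $\mathcal S\subset\mathbb Z_+^d$, so does convexity, which requires $y(i,u)\le\sum_j\pi(j)\,y(j,u)$ whenever $i=\sum_j\pi(j)\,j$. For $d=1$ and $K\ge0$, so does K-convexity, which requires

$$y(j,u)\le\frac{k-j}{k-i}\,y(i,u)+\frac{j-i}{k-i}\,[y(k,u)+K]\qquad\text{for all }i<j<k.$$

The vector $z(i,u)=\|i\|_2^2$ is an interior point for all three properties, with monotonicity taken in the componentwise order. Indeed, $\|y-z\|\le1/2$ implies that

$$y(j,u)-y(i,u)\ge2\langle i,j-i\rangle\qquad\text{for all }i,j\in\mathcal S.$$

For $j\ge i$, the right side is nonnegative, which gives monotonicity. Averaging over $j$ gives convexity, and hence K-convexity. We obtain the following consequence of Proposition 2.

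**Corollary 5** *Suppose that (A.1) holds and $Q^*\in\mathcal P$. The algorithm in Figure 1 converges to $Q^*$ w.p.1 in each of the following cases.*

*1) The set $\mathcal P$ has an interior point and is defined by difference constraints and bounds. Step 3 applies any finite sequence of Euclidean projections onto subfamilies of these constraints.*

*2) The set $\mathcal P$ has an interior point and is defined by constraints of the form (8). Step 3 takes the lower envelope. This includes any combination of componentwise monotonicity, convexity and K-convexity.*

Concavity is handled symmetrically by upper envelopes.

The interior point cannot be omitted from Proposition 2. Take two states, one action, $\lambda=0$ and equally likely successors with costs $1$ and $-1$. Then $Q^*=0$ belongs to $\mathcal P=\{y:y(1)=y(2)\}$. Start at zero, use positive step sizes and take lower envelopes. The common value of the two entries never increases, and it becomes negative at the first cost of $-1$. It therefore does not converge to zero.

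### 4.3 The limits of the Euclidean projection

The change of operator in Section 4.2 is necessary. Let $\mathcal C\subset\mathbb R^n$ be closed and convex with an interior point, and suppose that $\mathcal C+ce=\mathcal C$ for all $c\in\mathbb R$. The last condition says that adding a constant to all costs does not affect the property described by $\mathcal C$. By the *Euclidean algorithm*, we mean Figure 1 with Step 3 replaced by the Euclidean projection of each $R_t(\cdot,u)$ onto $\mathcal C\cap[-C,C]^n$.

**Proposition 6** *The following statements hold for all sufficiently large $C$, including $C=\infty$, where the threshold depends on the problem.*

*1) If $\mathcal C$ can be defined by difference constraints, then the Euclidean algorithm converges to $Q^*$ w.p.1 under (A.1), for every problem with $Q^*(\cdot,u)\in\mathcal C$ for all $u$.*

*2) Otherwise, there are such a problem with at most two actions, a feasible initial table, and a sampling rule with all probabilities bounded away from zero, for which convergence fails. Specifically, for every $\delta>0$ and all sufficiently large $t_0$, the iterates with step sizes $1/(t+t_0)$ stay bounded away from $Q^*$ with probability at least $1-\delta$.*

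*3) If $n\ge3$ and $\mathcal C$ is the set of convex or K-convex vectors on $\{1,\ldots,n\}$, then the sampling in Part 2 can be independent and identically distributed. With probability at least $1-\delta$, the greedy action is then suboptimal in every state at every iteration.*

**Proof** The proof is given in Section 7. $\square$

## 5 Rate of Convergence

We now consider the Euclidean projection onto $\mathcal M$ for an arbitrary partial order. We assume that $0\le g\le1$, $Q^*\in\mathcal M$ and $Q_0\in\mathcal M\cap[0,H]^{\mathcal X}$, where $H=1/(1-\lambda)$. Step 2 preserves the cube $[0,H]^{\mathcal X}$. So does Step 3, by (2) with $y=(H/2)e$. Bounds with $C\ge H$ are therefore redundant, and on a chain we have the algorithm of Kunnumkal and Topaloglu (2008).

For $\rho>0$ and $A\subset\mathcal X$, define

$$A^+=\{x':x\preceq x'\text{ and }Q^*(x')\le Q^*(x)+\rho\text{ for some }x\in A\},$$
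$$A^-=\{x':x'\preceq x\text{ and }Q^*(x')\ge Q^*(x)-\rho\text{ for some }x\in A\}.$$

Samples in $A^+$ can correct overestimates in $A$, and samples in $A^-$ can correct underestimates. We use the following coverage assumption.

(A.6) There are $\nu>0$ and an integer $\tau\ge1$ such that, for all $t$, all $A\subset\mathcal X$ and both signs,

$$\frac1\tau\sum_{k=t}^{t+\tau-1}\mathbb P\{x_k\in A^\pm\mid\mathcal F_t\}\ge\nu\,|A|\qquad\text{w.p.1}.$$

Since $A\subset A^\pm$, independent sampling with smallest probability $\mu_{\min}>0$ satisfies (A.6) with $\tau=1$ and $\nu=\mu_{\min}$. An ergodic trajectory on $\mathcal X$ with smallest stationary probability $\mu_{\min}$ satisfies it with $\nu=\mu_{\min}/2$ for large enough $\tau$. Taking $A=\mathcal X$ shows that $\nu\le1/N$.

Fix an integer $T\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,H/\tau]$. Let

$$L=\log\frac{4(N+T)}\delta,\qquad\alpha=\frac{\epsilon^2}{8H^3L},\qquad\rho=\frac\epsilon{4HL},\tag{9}$$

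and use the constant step size $\alpha_t(x_t)=\alpha$. The algorithm does not use $\nu$ or the sets $A^\pm$. Writing $\theta=1/\rho$ and $\beta=\alpha\theta=\epsilon/(2H^2)$, we have

$$\alpha\tau\le1/8,\qquad\beta H\tau\le1/2.\tag{10}$$

On $[0,\infty)$, the function $\phi(s)=\log(1+\beta s)/\beta$ is nonnegative, increasing, concave and 1-Lipschitz. It satisfies $s-\beta s^2/2\le\phi(s)\le s$. For $\gamma\in[0,1]$, define

$$B_\gamma(x)=\phi(Q^*(x))+H\gamma+\frac\epsilon2,\qquad w_\gamma(Q,x)=\exp\big(\theta[Q(x)-B_\gamma(x)]\big),\qquad\Phi_\gamma(Q)=\sum_xw_\gamma(Q,x).$$

Two features of $\phi$ drive the proof. Since $\phi$ is increasing, $B_\gamma\in\mathcal M$, so the projection cannot increase $\Phi_\gamma$. Since $\exp(\beta\phi(s))$ is affine in $s$, the expectation over the successor can be computed exactly.

**Lemma 7** *On the event that $w_\gamma(Q_t,x)\le\exp(L)$ for all $x$,*

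$$\mathbb E\{\Phi_\gamma(Q_{t+1})\mid\mathcal G_t\}\le\Phi_\gamma(Q_t)-\tfrac34\,\beta\gamma\,w_\gamma(Q_t,x_t)+\alpha.$$

**Proof** Write $x=x_t$, $g=g(x,s_t)$, $J=\min_vQ^*(s_t,v)$ and $c=H\gamma+\epsilon/2$. The variable $Y=g+\lambda J$ has conditional mean $Q^*(x)$.

The hypothesis says that $Q_t\le B_\gamma+[\epsilon/(4H)]e$. Since $\phi$ is increasing, the sampled target $G=g+\lambda\min_vQ_t(s_t,v)$ satisfies

$$G\le g+\lambda\phi(J)+\lambda c+\frac\epsilon{4H}.\tag{11}$$

Applying concavity to $Y=(1-\lambda)Hg+\lambda J$, we get

$$\phi(Y)\ge(1-\lambda)\phi(Hg)+\lambda\phi(J)\ge g-\frac{\beta H}2+\lambda\phi(J).$$

Here $\beta H/2=\epsilon/(4H)$ and $\lambda c=c-\gamma-\epsilon/(2H)$. Thus, (11) gives $G\le\phi(Y)+c-\gamma$, and so

$$R_t(x)-B_\gamma(x)\le(1-\alpha)[Q_t(x)-B_\gamma(x)]+\alpha\big[\phi(Y)-\phi(Q^*(x))-\gamma\big].$$

Let $w=w_\gamma(Q_t,x)$. Multiplying by $\theta$ and exponentiating yields

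$$w_\gamma(R_t,x)\le w^{1-\alpha}\exp(-\beta\gamma)\,\frac{1+\beta Y}{1+\beta Q^*(x)}.$$

The last factor has conditional mean one. We have $w^{1-\alpha}\le(1-\alpha)w+\alpha$, and $\exp(-\beta\gamma)\le1-\frac34\beta\gamma$ because $\beta\gamma\le1/2$. The other components do not change in Step 2, so the claimed inequality holds with $R_t$ in place of $Q_{t+1}$. Finally, (7) with $f(s)=\exp(\theta s)$ and $y=B_\gamma$ gives $\Phi_\gamma(Q_{t+1})\le\Phi_\gamma(R_t)$. $\square$

The next lemma is where monotonicity of the iterates produces a gain.

**Lemma 8** *Let $Q\in\mathcal M$ and let $\mu$ be a distribution on $\mathcal X$ with $\mu(A^+)\ge\nu|A|$ for all $A$. Then*

$$\sum_x\mu(x)\,w_\gamma(Q,x)\ge\exp(-1)\,\nu\,\Phi_\gamma(Q).$$

**Proof** Write $w(x)=w_\gamma(Q,x)$. Suppose that $x\preceq x'$ and $Q^*(x')\le Q^*(x)+\rho$. Then $Q(x')\ge Q(x)$ and $B_\gamma(x')\le B_\gamma(x)+\rho$, so $w(x')\ge\exp(-1)\,w(x)$. Thus, if $A_s=\{x:\exp(-1)\,w(x)>s\}$, then $A_s^+\subset\{x:w(x)>s\}$. It follows that

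$$\sum_x\mu(x)w(x)=\int_0^\infty\mu\{x:w(x)>s\}\,ds\ge\nu\int_0^\infty|A_s|\,ds=\exp(-1)\,\nu\sum_xw(x).\qquad\square$$

**Proposition 9** *Suppose that (A.6) holds, $0<\epsilon\le H/\tau$, and $L$, $\alpha$ and $\rho$ are given by (9). With probability at least $1-\delta$,*

$$\|Q_t-Q^*\|\le H\exp\Big(-\frac{\nu\alpha t}{6H}\Big)+\frac{3\epsilon}4$$

*for all multiples $t$ of $\tau$ with $t\le T$. In particular, $\|Q_T-Q^*\|\le\epsilon$ with this probability if $T$ is a multiple of $\tau$ and*

$$T\ge\frac{48\,H^4}{\nu\,\epsilon^2}\,\log\frac{4(N+T)}\delta\,\log\frac{4H}\epsilon.\tag{12}$$

**Proof** We first bound overestimates. Define

$$\gamma_m=\Big(1-\frac{\nu\alpha\tau}{6H}\Big)^m,\qquad a_m=\frac{\nu\beta\tau\gamma_m}6,\qquad\Psi_m=\Phi_{\gamma_m}(Q_{m\tau}).$$

By (10), $\gamma_m\in(0,1]$ and $a_m\le1/12$. Since $B_1\ge He\ge Q_0$, we have $\Psi_0\le N$.

Fix $m$, let $t=m\tau$, and work on the $\mathcal F_t$-measurable event $\Psi_m\le\exp(L-1/2)$. Applying (2) with $y=Q_k$ gives $\|Q_{k+1}-Q_k\|\le\|R_k-Q_k\|\le\alpha H$. By (10), it follows that $\theta\|Q_k-Q_t\|\le1/2$ for $t\le k<t+\tau$. For these $k$ and all $x$,

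$$\exp(-1/2)\,w_{\gamma_m}(Q_t,x)\le w_{\gamma_m}(Q_k,x)\le\exp(L).$$

Lemma 7 therefore applies at each of these iterations. We add the resulting inequalities and use Lemma 8 with $\mu(x)=\tau^{-1}\sum_{k=t}^{t+\tau-1}\mathbb P\{x_k=x\mid\mathcal F_t\}$. This gives

$$\mathbb E\{\Phi_{\gamma_m}(Q_{t+\tau})\mid\mathcal F_t\}\le\Big[1-\tfrac34\exp(-3/2)\,\nu\beta\tau\gamma_m\Big]\Psi_m+\alpha\tau\le(1-a_m)\Psi_m+\tfrac18,$$

because $\frac34\exp(-3/2)>\frac16$. Replacing $\gamma_m$ by $\gamma_{m+1}$ multiplies $\Phi$ by $\exp(\theta H(\gamma_m-\gamma_{m+1}))=\exp(a_m)$. Hence, on the same event,

$$\mathbb E\{\Psi_{m+1}\mid\mathcal F_{m\tau}\}\le\Psi_m+1.$$

Let $\zeta$ be the first $m$ with $\Psi_m>\exp(L-1/2)$, and let $\bar m=\lfloor T/\tau\rfloor$. Then $\mathbb E\{\Psi_{\min\{\zeta,\bar m\}}\}\le N+T$, and Markov's inequality gives

$$\mathbb P\{\zeta\le\bar m\}\le(N+T)\exp(1/2-L)\le\delta/2.$$

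Outside this event, for all $m\le\bar m$ and all $x$,

$$Q_{m\tau}(x)\le B_{\gamma_m}(x)+\frac L\theta\le Q^*(x)+H\exp\Big(-\frac{\nu\alpha m\tau}{6H}\Big)+\frac{3\epsilon}4.$$

For underestimates, consider $He-Q_t$ and $He-Q^*$. Since $H=1+\lambda H$, they satisfy the same recursion and optimality equation with costs $1-g$, the reversed partial order, and maxima in place of minima. The sets $A^-$ take the place of $A^+$. The minimum was used only in (11), which holds equally for the maximum. Thus, the same bound holds for $Q^*-Q_{m\tau}$ outside an event of probability $\delta/2$. Finally, (12) makes the exponential term at most $\epsilon/4$. $\square$

The proof uses only two facts about Step 3, namely (7) for all $y\in\mathcal M$ and $Q_{t+1}\in\mathcal M$. Proposition 9 therefore also holds for the row-and-column correction of Section 4.1.

With $\nu$ of order $\mu_{\min}$, (12) matches the leading term of Li et al. (2024) for standard Q-learning, with no loss from the size or dimension of the partial order. Under uneven sampling, it can be much better.

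To see this, take one chain for each action and split it into at least two consecutive blocks of $k$ states. Suppose that $Q^*(\cdot,u)$ varies by at most $\rho$ over any two adjacent blocks. Sample independently so that, for each action, every block and each of the two end states has probability at least $p$. Consider a set $A$ within one chain that meets $j\ge1$ blocks. Then $A^+$ contains the successor of each such block other than the last block, and it contains state $n$ if $A$ meets the last block. Its probability is at least

$$p\max\{j-1,1\}\ge\frac{p\,|A|}{2k}.$$

The same holds for $A^-$, and these bounds add over actions. Hence (A.6) holds with $\nu=p/(2k)$, however the probability is distributed inside the blocks.

In particular, sampling uniformly from one state per block, with the end states included, gives $\nu=1/(2N)$. This is half the value for uniform sampling over all pairs, although a fraction $1-1/k$ of the pairs is never sampled. Standard Q-learning would leave those entries at their initial values.

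## 6 Conclusions

The max-norm condition (2), together with interior points near $Q^*$, is enough to preserve the convergence of Q-learning. Euclidean projections provide such corrections for difference constraints, and lower envelopes provide them for convexity, K-convexity and their combinations with monotonicity. For convexity and K-convexity, the Euclidean projection can keep a wrong policy forever. For monotonicity, it retains the leading term of the standard sample bound under a weaker coverage requirement.

The finite-time bound is limited to monotonicity and to $\epsilon\le H/\tau$, and it shows no gain in order over standard Q-learning under uniform sampling. We have not proved a rate for envelope corrections. Submodularity is also unresolved here, since the Euclidean projection can fail by Proposition 6 and Lemma 4 does not apply.

## 7 Supplement

**Proof of Proposition 6** Part 1 follows from Corollary 5 once the cube contains $Q^*$ and an interior point of $\mathcal C$ lies in $(-C,C)^n$. For Part 2, we find a boundary point of $\mathcal C$ at which the projection cancels the mean update.

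*Choice of the boundary point.* A supporting half-space is called tangent if its boundary is the only supporting hyperplane at some point. Theorem 18.8 in Rockafellar (1970) states that an $n$-dimensional closed convex set in $\mathbb R^n$ is the intersection of its tangent half-spaces. Since $\mathcal C+ce=\mathcal C$, the components of every outer normal add up to zero. If all tangent normals had only two nonzero components, then $\mathcal C$ would be defined by difference constraints. Hence there is a boundary point $y$ whose outer normal $b$ is unique up to positive scaling and has at least three nonzero components.

We note that $\langle b,a\rangle>0$ implies $y-sa\in\mathcal C$ for all small $s>0$. Otherwise, the ray $\{y-sa:s\ge0\}$ would miss the interior of $\mathcal C$. Separating the two sets would give a nonzero outer normal $b'$ at $y$ with $\langle b',a\rangle\le0$, contrary to uniqueness.

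Two nonzero components $b(k)$ and $b(l)$ have the same sign. Let $\sigma=1$ if they are negative and $\sigma=-1$ if they are positive. Set $d(l)=1$, $d(k)=2+\xi$ and $d(i)=2$ for all other $i$. For small $\xi>0$,

$$\langle b,\sigma d\rangle=\sigma[\xi\,b(k)-b(l)]>0.$$

After multiplying $d$ by a small positive number, we therefore have $q=y-\sigma d\in\mathcal C$.

*Choice of the transitions.* Choose $\lambda\in(0,1)$ and $\kappa$ such that $\lambda[d(k)-\kappa]>d(i)$ for all $i\ne k$. We take $\kappa\in(0,d(l))$ if $\sigma=1$ and $\kappa=0$ if $\sigma=-1$. Let $P$ be the transition matrix that moves from $i$ to $k$ with probability $\pi_i$ and to $l$ otherwise. Define

$$m=\sigma\big[\lambda P(d-\kappa e)-d\big].$$

As $\pi_i$ ranges over $[0,1]$, the $i$-th component of $\lambda P(d-\kappa e)$ covers the interval from $\lambda[d(l)-\kappa]$ to $\lambda[d(k)-\kappa]$. This interval lies below $d(k)$ and contains every other $d(i)$ in its interior. Thus, we can choose the $\pi_i$ so that $m(i)$ has the sign of $b(i)$ for all $i$, with $m(i)=0$ when $b(i)=0$.

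Action 1 has transition matrix $P$ and cost vector $q-\lambda Pq$. We start with $Q_0(\cdot,1)=y$ and write $\Delta_t=Q_t(\cdot,1)-y$. Since the iterates lie in $\mathcal C$, we have $\langle b,\Delta_t\rangle\le0$. We take $C$ large enough that the cube contains $y$, $q$ and $y-\kappa e$.

Let $F_t(i)=[\Gamma Q_t](i,1)-Q_t(i,1)$. We will choose $r\in(0,d(l))$ and sample the pairs in proportion to positive weights, with weight $\mu_t(i)$ for $(i,1)$. Letting $\zeta$ be the first $t$ with $\|\Delta_t\|_2\ge r$, our goal is

$$\sum_i\mu_t(i)\,\Delta_t(i)\,F_t(i)\le0\qquad\text{for all }t<\zeta.\tag{13}$$

*Case 1: $\sigma=1$.* Let $\bar y=y-\kappa e\in\mathcal C$, which exceeds $q$ in every component. Add an action 2 that leaves state $i$ unchanged at cost $(1-\lambda)\bar y(i)$. Substitution in (1) shows that

$$Q^*(\cdot,1)=q,\qquad Q^*(\cdot,2)=(1-\lambda)\bar y+\lambda q.$$

Both vectors lie in $\mathcal C$, and action 2 is strictly suboptimal in every state.

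Take $Q_0(\cdot,2)=\bar y$ and $r=\kappa$. For $t<\zeta$, we have $Q_t(i,1)>\bar y(i)$ for all $i$. By induction, $Q_t(\cdot,2)=\bar y$ and action 2 is greedy, since the target at $(i,2)$ is then exactly $\bar y(i)$. Consequently,

$$F_t=q-\lambda Pq+\lambda P\bar y-y-\Delta_t=m-\Delta_t.$$

Give $(i,1)$ the constant weight $b(i)/m(i)$ when $b(i)\ne0$, and give every other pair weight 1. The sum in (13) equals $\langle b,\Delta_t\rangle-\sum_i\mu_t(i)\Delta_t(i)^2\le0$.

*Case 2: $\sigma=-1$.* We use action 1 alone. Then $Q^*=q$ and

$$F_t=m+\lambda P\Delta_t-\Delta_t.$$

Choose $r\in(0,d(l))$ such that $|b(i)|\ge2r$ and $|m(i)|\ge4r$ whenever $b(i)\ne0$. For $t<\zeta$, let

$$\mu_t(i)=\begin{cases}[b(i)-\Delta_t(i)]/F_t(i)&\text{if }b(i)\ne0\\1/n&\text{otherwise.}\end{cases}$$

By the choice of $r$, these weights lie between two positive constants. From time $\zeta$ on, we sample uniformly. If $b(i)=0$, then

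$$\Delta_t(i)F_t(i)=\lambda\,\Delta_t(i)\,[P\Delta_t](i)-\Delta_t(i)^2\le\tfrac14\big([P\Delta_t](i)\big)^2\le\Delta_t(k)^2+\Delta_t(l)^2.$$

These indices contribute at most $\Delta_t(k)^2+\Delta_t(l)^2$ in total to (13). The other indices contribute at most $\langle b,\Delta_t\rangle-\Delta_t(k)^2-\Delta_t(l)^2$. Thus, (13) holds again.

*Failure of convergence.* Before time $\zeta$, the bracket in Step 2 is bounded in absolute value by a constant $M$ that does not depend on $t_0$ or $C$. The Euclidean projection does not increase the Euclidean distance to $y$. By (13), on the event $t<\zeta$,

$$\mathbb E\{\|\Delta_{t+1}\|_2^2\mid\mathcal F_t\}\le\|\Delta_t\|_2^2+\frac{M^2}{(t+t_0)^2}.$$

Since $\Delta_0=0$, stopping at $\zeta$ gives

$$r^2\,\mathbb P\{\zeta<\infty\}\le M^2\sum_{t\ge0}(t+t_0)^{-2}.$$

Hence $\mathbb P\{\zeta<\infty\}\le\delta$ for all large $t_0$. When $\zeta=\infty$, we have $|Q_t(l,1)-Q^*(l,1)|\ge d(l)-r>0$ for all $t$. This proves Part 2.

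In Part 3, $\mathcal C$ is a full-dimensional polyhedron, and each of its defining inequalities has an outer normal with one positive and two negative components. Taking $y$ in the relative interior of any facet puts us in Case 1. There the sampling weights are constant, and on the event $\zeta=\infty$ the suboptimal action 2 is always greedy. $\square$
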